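\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\G{\mathcal{G}}
\def\ow{\overline{w}}
\def\tm{\operatorname{tm}}
\def\one{\mathbf{1}}

\title{Average-Cost Markov Decision Processes in Stationary Ergodic Environments with Pointwise Bounded Relative Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies average-cost Markov Decision Processes on Borel spaces that are driven by an observed, uncontrolled, stationary ergodic environment. No mixing condition is imposed. For each value of the environment, the transition probabilities are weakly continuous and the costs are $\mathbb K$-inf-compact. The normalized minimal discounted costs are bounded in mean. The relative values, which compare controlled states in the same environment, are bounded at each point along a sequence of discount factors, and this bound need not be integrable or locally bounded. For almost every initial environment and every controlled state, we prove that (i) the optimal average cost is constant and stationary $\varepsilon$-optimal policies exist, and (ii) under a non-escape condition, which holds automatically for inf-compact costs, there are a deterministic stationary optimal policy and an optimality inequality whose gain is a function of the environment. Examples show that the inequality can fail if the non-escape condition is dropped, or if boundedness is weakened to a finite lower limit.
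\end{abstract}

\section{Introduction}\label{s1}

This paper deals with average-cost Markov Decision Processes (MDPs) whose state consists of a controlled component $x$ and an environment $z$, which the controller observes but cannot affect. The environment is any Markov chain with an ergodic invariant probability. The model therefore covers systems $x_{t+1}=F(x_t,a_t,\xi_{t+1})$ with arbitrary observed stationary ergodic disturbances. Continuity (Assumption~(${\bf W^*}$)) and boundedness of relative values (Assumption~(${\bf B}$)) are required for each $z$ separately, and the conclusions hold for almost all $z$ and all $x$. Under these assumptions we obtain: (i) a constant optimal cost and stationary $\varepsilon$-optimal policies; (ii) an optimality inequality and a stationary optimal policy, if the costs are inf-compact or, more generally, if the non-escape Assumption~(${\bf R}$) holds (Theorem~\ref{main}); and (iii) in case (ii), an optimal policy whose actions are limits of discount-optimal actions (Theorem~\ref{approx}).

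The usual route to average-cost optimality passes through the discounted value functions $v_\alpha$ and the relative values $u_\alpha=v_\alpha-\inf v_\alpha$; see the survey by Arapostathis et al.~\cite{Arap}. Ross~\cite{Ross} assumed that the relative values are uniformly bounded and equicontinuous. Sennott~\cite{Sen} showed for countable state spaces that pointwise bounds suffice if the optimality equation is replaced with an inequality. Sch\"al~\cite{Schal} did the same for Borel state spaces and compact action sets. Feinberg and Lewis~\cite{FL} treated weakly continuous transitions and inf-compact costs under a local boundedness condition. Feinberg, Kasyanov, and Zadoianchuk~\cite{FKZ}, whose paper is our starting point, removed that condition and introduced Assumption~(${\bf W^*}$). Their theorem applies to independent disturbances with an arbitrary common distribution.

Dependent disturbances can be put into this framework by adding their past to the state. However, boundedness of $u_\alpha$ on the enlarged space then requires the disturbances to forget their past quickly enough. It can fail even when there is no decision to make; see Example~\ref{ex3}. It is more natural to compare only those states that share the same environment.

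Earlier work on dependent data uses additional structure. Beyer and Sethi~\cite{BS} study inventory models modulated by a finite Markov chain, and Arkin and Evstigneev~\cite{AE} study concave models with stationary data. Stettner~\cite{Ste} solves Bellman equations for time-nonhomogeneous models. Leon and Kara~\cite{LK} consider noise that is a stationary chain of infinite order. Lin and Touzi~\cite{LT} treat ergodic linear-quadratic control with stochastic coefficients under uniform stabilizability; as here, their ergodic constant is replaced with a process. We are not aware of an earlier result for general MDPs in such environments that uses only pointwise bounds, with no drift, equicontinuity, or integrability condition on the relative values.

The main difficulty is the following. Without an environment, the gains $(1-\alpha)\inf v_\alpha$ are numbers, and a subsequence converges. With an environment they are functions $g_\alpha(z)$, known only to be bounded in $L^1$. Convex combinations of them converge, but averaging Bellman equations gives an inequality in the wrong direction. Limits in law, as used for correctors by Cardaliaguet and Souganidis~\cite{CS}, live on an enlarged probability space and do not give a policy that depends on $(z,x)$ alone. We show that the gains converge almost everywhere after a correction by coboundaries (Lemma~\ref{key}). The corrections are built from conditional trimmed means of differences of relative values. Trimming is what makes integrability of the bound unnecessary.

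Two features of~\cite{FKZ} do not carry over. There the optimality inequality needs no condition like (${\bf R}$), and $\liminf_\alpha u_\alpha<\infty$ suffices. Examples~\ref{ex3} and~\ref{ex4} show that both statements are false in a stationary environment. We do not know whether an exactly optimal stationary policy always exists when (${\bf R}$) fails.

\section{Model Description}\label{s2}

Let $Z$, $X$, and $A$ be Borel subsets of Polish spaces. The \emph{environment} $z_t$ is a Markov chain on $Z$ with transition probability $p$, and $Pf(z)=\int f(z')p(dz'|z)$. We fix an invariant probability $\lambda$ and assume that it is \emph{ergodic}: every absorbing Borel set has measure $0$ or $1$. Integrals are written as $\lambda(f)$. Any stationary ergodic sequence $(\xi_t)_{t\in\mathbb Z}$ in a Borel space gives such a chain, namely $z_t=(\ldots,\xi_{t-1},\xi_t)$.

At time $t$ the controller observes $(z_t,x_t)\in Z\times X$, chooses $a_t\in A$, and pays $c_t=c(z_t,x_t,a_t)$. The function $c$ is Borel with values in $[0,\infty]$, and infeasible actions have infinite cost. Then $z_{t+1}$ is drawn from $p(\cdot|z_t)$, and $x_{t+1}$ is drawn from a Borel kernel $q(\cdot|z_t,z_{t+1},x_t,a_t)$. Put
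\[
Qf(z,x,a)=\int_Z\int_X f(z',x')\,q(dx'|z,z',x,a)\,p(dz'|z),\qquad Tf=\inf_{a\in A}\,[c+Qf].
\]
If $f$ depends on $z$ only, then $Qf=Pf$.

Policies may be randomized and history dependent. A \emph{stationary policy} is a Borel map $\phi:Z\times X\to A$; in particular, it is deterministic. For $\alpha\in(0,1)$ define
\[
v_N^\pi(z,x)=\E^\pi_{z,x}\sum_{t<N}c_t,\qquad
v_\alpha^\pi(z,x)=\E^\pi_{z,x}\sum_{t\ge0}\alpha^tc_t,\qquad
w^\pi=\limsup_{N\to\infty}\frac{v_N^\pi}{N},
\]
and let $v_\alpha$ and $w$ be the infima over all policies.

An absorbing Borel set of $\lambda$-measure one is called \emph{full}. Countable intersections of full sets are full. Every Borel set $Z'$ of measure one contains the full set $\{z:P^n\one_{Z'}(z)=1\text{ for all }n\ge0\}$. The model can be restricted to a full set, and we do this countably many times without changing the notation. In this way an almost everywhere statement becomes true everywhere, and a universally measurable function on $Z$ becomes Borel.

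\section{General Assumptions and Auxiliary Results}\label{s3}

The continuity assumptions are those of \cite{FKZ} and \cite{FL}, with $z$ as a measurable parameter. Condition (i) below is known as $\mathbb K$-inf-compactness.

\medskip
\textbf{Assumption (${\bf W^*}$).} For all $z,z'\in Z$:

(i) $c(z,\cdot,\cdot)$ is lower semi-continuous, and, if $x_n\to x$ in $X$ and $\sup_nc(z,x_n,a_n)<\infty$, then $\{a_n\}$ has a limit point in $A$;

(ii) $q(\cdot|z,z',x,a)$ is weakly continuous in $(x,a)$ on the set $\{c(z,\cdot,\cdot)<\infty\}$.

\medskip
\textbf{Assumption (${\bf Wu}$).} Assumption (${\bf W^*}$) holds, and $c(z,\cdot,\cdot)$ is inf-compact for every $z$, that is, the sets $\{(x,a):c(z,x,a)\le r\}$, $r\in\R$, are compact.

\medskip
The function $m_\alpha(z)=\inf_xv_\alpha(z,x)$ is universally measurable. Set
\[
\ow=\limsup_{\alpha\uparrow1}(1-\alpha)\lambda(m_\alpha).
\]

\textbf{Assumption (${\bf G}$).} $\ow<\infty$.

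\medskip
This holds if some policy has a finite average cost for some initial distribution with $Z$-marginal $\lambda$. We use the following known results. Statements from \cite{FKZ} are numbered as in its arXiv version.

\medskip
\noindent\textbf{Arsenin--Kunugui theorem} \cite[Theorem 35.46]{Kec}. A Borel subset of a product of Borel spaces that has compact sections has a Borel projection and a Borel selector.

\medskip
\noindent\textbf{Fatou's lemma for weak convergence} \cite[Lemma 3.5]{FKZ}. If probabilities $\mu_k$ on a metric space converge weakly to $\mu$ and the functions $f_k\ge0$ are measurable, then $\mu(f)\le\liminf_k\mu_k(f_k)$, where $f(x)=\liminf_{k\to\infty,\,y\to x}f_k(y)$.

\medskip
\noindent\textbf{Ergodic theorem} \cite{Kre}. If a Markov kernel $K$ has an invariant probability $\mu$ and $f\in L^1(\mu)$, then $n^{-1}\sum_{t<n}K^tf$ converges $\mu$-a.e.\ to the conditional expectation of $f$ given the invariant sets. For $K=P$ the limit is $\lambda(f)$. By truncation, this is also true for $f\ge0$ with $\lambda(f)=\infty$.

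\medskip
\noindent\textbf{Compactness of Young measures} \cite{Bal}. Let $\Omega$ and $S$ be Borel spaces, and let $\mu_j$ be probabilities on $\Omega\times S$ with a common $\Omega$-marginal. Suppose that $\sup_j\mu_j(h)<\infty$ for a Borel function $h\ge0$ that is inf-compact in $s\in S$. Then there are a subsequence and a probability $\mu$ with the same marginal such that
\begin{equation}\label{young}
\mu(f)\le\liminf_j\mu_j(f)
\end{equation}
for every Borel $f$ that is bounded below and lower semi-continuous in $s$. If $S$ is compact, one can take $h=0$.

\medskip
\noindent\textbf{Convex combinations} \cite[Lemma A1.1]{DS}. For nonnegative random variables $f_k$, there are finite convex combinations $\bar f_k$ of $f_k,f_{k+1},\ldots$ that converge almost surely in $[0,\infty]$.

\medskip
Let $\LL$ be the class of Borel functions $Z\times X\to[0,\infty]$ that are lower semi-continuous in $x$.

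\begin{lemma}\label{fatou}
Let Assumption (${\bf W^*}$) hold.

(a) Let $f_k,f\ge0$ be Borel, with $f(z',x)\le\liminf_{k\to\infty,\,y\to x}f_k(z',y)$ for all $z'$ and $x$. Suppose that $x_k\to x$ and $\ell:=\liminf_k(c+Qf_k)(z,x_k,a_k)<\infty$. Then $\{a_k\}$ has a limit point $a$ with $(c+Qf)(z,x,a)\le\ell$.

(b) If $f\in\LL$, then the sets $\{a:(c+Qf)(z,x,a)\le r\}$, $r\in\R$, are compact, $Tf\in\LL$, and a stationary policy attains the infimum in $Tf$.
\end{lemma}

\begin{proof}
(a) Pass to a subsequence along which the lower limit is a limit and the costs are bounded, and then to one with $a_k\to a$. We have $c(z,x,a)\le\liminf_kc(z,x_k,a_k)<\infty$. Apply Fatou's lemma for weak convergence to $q(\cdot|z,z',x_k,a_k)$ for each $z'$, and then the ordinary Fatou lemma to $p(dz'|z)$. This gives $Qf(z,x,a)\le\liminf_kQf_k(z,x_k,a_k)$.

(b) Statement (a) with $f_k=f$ shows that the level sets are compact and that $Tf(z,\cdot)$ is lower semi-continuous. The Arsenin--Kunugui theorem, applied to the sets $\{c+Qf\le r\}$, shows that $Tf$ is Borel. Applied to $\{c+Qf=Tf<\infty\}$, it gives a Borel minimizer. Where $Tf=\infty$, any action is a minimizer.
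\end{proof}

\section{Expected Total Discounted Costs}\label{s4}

The first statement is \cite[Theorem 4.1]{FKZ} with a measurable parameter.

\begin{theorem}\label{disc}
Under Assumption (${\bf W^*}$), $v_\alpha\in\LL$, $v_\alpha=T(\alpha v_\alpha)$, and a stationary policy attaining this minimum is discount-optimal.
\end{theorem}

\begin{proof}
The functions $f_0=0$, $f_{n+1}=T(\alpha f_n)$ belong to $\LL$ and increase to some $f\in\LL$. Lemma~\ref{fatou}(a) gives $T(\alpha f)\le f$, and monotonicity gives the opposite inequality. By induction, $v_\alpha^\pi\ge f_n$ for every policy $\pi$. If $\phi$ attains the minimum in $f=T(\alpha f)$, then iterating this equation gives $v_\alpha^\phi\le f$.
\end{proof}

\begin{lemma}\label{mono}
The function $\alpha\mapsto(1-\alpha)\lambda(m_\alpha)$ is nondecreasing. For almost all $z$ and all $x$,
\begin{equation}\label{lower}
\ow\le\liminf_{\beta\uparrow1}(1-\beta)v_\beta(z,x)\le\limsup_{\beta\uparrow1}(1-\beta)v_\beta(z,x)\le w(z,x).
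\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha<\beta$. We have $\beta^s=\alpha^s+(\beta-\alpha)\sum_{t=1}^s\beta^{t-1}\alpha^{s-t}$, and under every policy
\begin{equation}\label{tail}
\E\sum_{s\ge t}\alpha^{s-t}c_s\ge\E\,v_\alpha(z_t,x_t)\ge \E\, m_\alpha(z_t).
\end{equation}
Hence
\[
m_\beta\ge m_\alpha+(\beta-\alpha)\sum_{t\ge1}\beta^{t-1}P^tm_\alpha .
\]
Integration gives $(1-\beta)\lambda(m_\beta)\ge(1-\alpha)\lambda(m_\alpha)$. The same inequality and the ergodic theorem give $\liminf_\beta(1-\beta)m_\beta\ge(1-\alpha)\lambda(m_\alpha)$ a.e. Letting $\alpha\uparrow1$ along a sequence proves the first inequality in (\ref{lower}). The last one holds because the upper limit of Abel means does not exceed that of Ces\`aro means.
\end{proof}

When $Z$ is a single point, the lemma says that the lower and upper limits of $(1-\alpha)m_\alpha$, which are kept distinct in \cite{Schal,FKZ}, always coincide. For strictly unbounded costs, compare Vega-Amaya~\cite{VA}. In particular, the limits asserted in \cite[Theorem 5.6]{FKZ} already exist under the weaker hypotheses of \cite[Theorem 5.2]{FKZ}.

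Now let (${\bf W^*}$) and (${\bf G}$) hold, and fix a sequence $\alpha_k\uparrow1$. On a full set, the functions $m_{\alpha_k}$ and $Pm_{\alpha_k}$ are finite and Borel. Define the \emph{relative values} and the \emph{gains}
\[
u_k(z,x)=v_{\alpha_k}(z,x)-m_{\alpha_k}(z),\qquad g_k=m_{\alpha_k}-\alpha_kPm_{\alpha_k}.
\]
The optimality equation becomes
\begin{equation}\label{dcoe}
g_k(z)+u_k(z,x)=\min_{a\in A}\,[c(z,x,a)+\alpha_kQu_k(z,x,a)].
\end{equation}
Since $\inf_xu_k=0$, we have $g_k\ge0$. By Lemma~\ref{mono},
\begin{equation}\label{eps}
\varepsilon_k:=\ow-\lambda(g_k)\downarrow0.
\end{equation}

\section{Average Costs Per Unit Time}\label{s5}

The next assumption is Sch\"al's boundedness condition, imposed in each environment separately.

\medskip
\textbf{Assumption (${\bf B}$).} Assumption (${\bf G}$) holds, and there is a sequence $\alpha_k\uparrow1$ such that, for almost all $z$,
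\[
U(z,x):=\sup_ku_k(z,x)<\infty\qquad\text{for all }x\in X.
\]

A \emph{$\beta$-occupation measure} is a probability on $Z\times X\times A$ of the form $(1-\beta)\sum_t\beta^t\,\Prob^\pi_\nu\{(z_t,x_t,a_t)\in\cdot\}$, where $\pi$ is any policy and the initial distribution $\nu$ has $Z$-marginal $\lambda$.

\medskip
\textbf{Assumption (${\bf R}$).} There are $M<\infty$, numbers $\beta_j\uparrow1$, and $\beta_j$-occupation measures $\mu_j$ such that
\[
\limsup_j\mu_j(c)\le\ow\qquad\text{and}\qquad\liminf_j\mu_j\{U\le M\}>0.
\]

Thus (${\bf R}$) fails only if $U$ tends to infinity in probability along \emph{every} asymptotically optimal sequence of occupation measures.

\begin{theorem}\label{main}
Let Assumptions (${\bf W^*}$) and (${\bf B}$) hold. There is a full set $Z_0$ for which the following statements are true.

{\bf(a)} On $Z_0\times X$ we have $w=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha=\ow$. For each $\varepsilon>0$, some stationary policy $\phi$ satisfies $w^\phi\le\ow+\varepsilon$ on $Z_0\times X$.

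{\bf(b)} If Assumption (${\bf R}$) also holds, then there are a Borel function $g:Z_0\to[0,\infty)$ with $\lambda(g)=\ow$, a Borel function $u:Z_0\times X\to[0,\infty)$ that is lower semi-continuous in $x$, and a stationary policy $\phi$ such that
\begin{equation}\label{acoi}
g(z)+u(z,x)\ge c(z,x,\phi(z,x))+Qu(z,x,\phi(z,x)),\qquad z\in Z_0,\ x\in X.
\end{equation}
Every stationary policy satisfying (\ref{acoi}) is average-cost optimal on $Z_0\times X$, and there $\lim_Nv_N^\phi/N=\ow$.

{\bf(c)} Assumption (${\bf R}$) holds under Assumption (${\bf Wu}$). It also holds if, for almost all $z$, the function $U(z,\cdot)$ is bounded on each set $\{x:\min_ac(z,x,a)\le r\}$, $r\in\R$.
\end{theorem}

Three lemmas precede the proof. The first reduces the problem to finding corrections of the gains.

\begin{lemma}\label{limit}
Let Assumptions (${\bf W^*}$) and (${\bf B}$) hold. Let $s_k$ and $g$ be nonnegative, a.e.\ finite Borel functions on $Z$ such that
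\[
\liminf_ks_k<\infty\qquad\text{and}\qquad\limsup_k\,(g_k+Ps_k-s_k)\le g\qquad\text{a.e.}
\]
Then, on a full set, the function
\begin{equation}\label{defu}
u(z,x)=\liminf_{k\to\infty,\ y\to x}\,[u_k(z,y)+s_k(z)]
\end{equation}
is finite, belongs to $\LL$, and satisfies (\ref{acoi}) for some stationary policy $\phi$.
\end{lemma}

\begin{proof}
Clearly $0\le u\le U+\liminf_ks_k<\infty$. Let $O$ run over a countable base of $X$. The functions $\inf_{y\in O}u_k(\cdot,y)$ are universally measurable, so they are all Borel on a full set. The formula
\[
u(z,x)=\sup_{O\ni x}\ \liminf_k\Big[\inf_{y\in O}u_k(z,y)+s_k(z)\Big]
\]
shows that $u\in\LL$.

Fix $(z,x)$. Choose a subsequence of the indices $k$ and points $x_k\to x$ that realize (\ref{defu}). Let $a_k$ attain the minimum in (\ref{dcoe}) at $(z,x_k)$. At the point $(z,x_k,a_k)$,
\[
c+Q\big(\alpha_k(u_k+s_k)\big)\le(g_k+Ps_k-s_k)+(u_k+s_k).
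\]
By Lemma~\ref{fatou}(a), some limit point $a$ of $\{a_k\}$ satisfies $(c+Qu)(z,x,a)\le g(z)+u(z,x)$. Thus $Tu\le g+u$, and Lemma~\ref{fatou}(b) provides $\phi$.
\end{proof}

Passing to a subsequence of $\{\alpha_k\}$ preserves (${\bf B}$) and (${\bf R}$). We therefore assume from now on that $\varepsilon_k\le2^{-k}$ in (\ref{eps}).

An \emph{extension} of the environment is a stationary Markov chain $\omega_t=(z_t,y_t)$ on $Z\times S$, where $S$ is a Borel space, such that $z_0$ has law $\lambda$ and the conditional law of $z_1$ given $\omega_0$ is $p(\cdot|z_0)$. We denote its kernel by $K$ and its stationary law by $\mu$. Functions on $Z$ are also regarded as functions on $Z\times S$.

\begin{lemma}\label{ext}
Let Assumptions (${\bf W^*}$), (${\bf B}$), and (${\bf R}$) hold. There are an extension, functions $Y_k\ge0$ and $C$ in $L^1(\mu)$, and a constant $L$ such that
\begin{equation}\label{poisson}
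KY_k-Y_k=g_k-C+r_k,\qquad\mu(|r_k|)\le L2^{-k}.
\end{equation}
In addition, the function $Y^*=\sup_kY_k$ satisfies, $\mu$-a.e.,
\begin{equation}\label{sublin}
K^nY^*<\infty\quad(n\ge0),\qquad K^nY^*/n\to0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a stationary limit.} For the process that generates the measure $\mu_j$ in (${\bf R}$), record the vector
\[
\big(z_t;\ c_t,\ (u_k(z_t,x_t))_{k},\ (Qu_k(z_t,x_t,a_t))_{k}\big)\in Z\times S,
\]
where $S$ is a countable power of $[0,\infty]$ and so is compact. Denote the coordinates of a point $\omega\in Z\times S$ by $(z;C_0,(Y_k),(W_k))$, and those of $\omega'$ by primed letters. Let $\tau$ be independent of the process, with $\Prob\{\tau=t\}=(1-\beta_j)\beta_j^t$. Let $\E_j$ refer to the law of the pair $(\omega,\omega')$ of vectors recorded at times $\tau$ and $\tau+1$.

Under this law $z$ has distribution $\lambda$, the conditional distribution of $z'$ given $\omega$ is $p(\cdot|z)$, and $\E_j[Y_k'|\omega]=W_k$. Also,
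\begin{equation}\label{shift}
\beta_j\E_jf(\omega')\le\E_jf(\omega),\qquad f\ge0.
\end{equation}
Since $u_k\le v_{\alpha_k}$, inequality (\ref{tail}) gives $\E_jY_k\le\mu_j(c)/(\beta_j-\alpha_k)$ when $\beta_j>\alpha_k$. Thus $\E_jY_k$ and $\E_jW_k$ remain bounded as $j\to\infty$. By (\ref{dcoe}), the quantity
\[
\Delta_k=C_0+W_k-Y_k-g_k
\]
is nonnegative, and (\ref{shift}) gives $\limsup_j\E_j\Delta_k\le\varepsilon_k$.

The law of $(z,z')$ does not depend on $j$. Apply the compactness theorem for Young measures, with base $Z\times Z$ and compact fibre $S\times S$. Call a bounded Borel function a \emph{test function} if it is continuous in the fibre variables. Expectations of test functions converge along the chosen subsequence. Using (\ref{shift}) for $f$ and $1-f$, where $0\le f\le1$ is a test function, we see that $\omega$ and $\omega'$ have the same limit law $\mu$. Let $K$ be the conditional law of $\omega'$ given $\omega$ in the limit. The test functions $h(\omega)[f(z')-Pf(z)]$ show that $(\mu,K)$ defines an extension.

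By (\ref{young}), the functions $C_0$, $Y_k$, and $W_k$ are $\mu$-integrable. If $|\Delta_k|$ is set to $0$ where one of these three coordinates is infinite, then it is lower semi-continuous on $S$. Hence $\mu(|\Delta_k|)\le\varepsilon_k$. The condition $Y^*\le M$ defines a closed subset of $S$, so $\mu\{Y^*\le M\}>0$.

\emph{Step 2: loss of mass.} The functions $\rho_k=W_k-KY_k$ need not vanish, because no uniform integrability was assumed. We claim that
\begin{equation}\label{defect}
\mu(|\rho_k-\rho_l|)\le\varepsilon_k+\varepsilon_l.
\end{equation}
Put $D=Y_k-Y_l$ and $V=W_k-W_l$. Then $\E_j[D'|\omega]=V$ for large $j$, and $V-D=g_k-g_l+\Delta_k-\Delta_l$. For $R>0$, let $\psi_\pm(y)=(\pm y-R)^+$ and $\psi=\psi_++\psi_-$. The truncation of $y$ to $[-R,R]$ is $[y]=y-\psi_+(y)+\psi_-(y)$. Both differences $\E_j[\psi_\pm(D')|\omega]-\psi_\pm(V)$ are nonnegative by Jensen's inequality. Therefore, for a test function $h$ with $|h|\le1$,
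\begin{align*}
\big|\E_j\,h(\omega)([V]-[D'])\big|&\le\E_j\psi(D')-\E_j\psi(V)\\
&\le(\beta_j^{-1}-1)\E_j|D|+\E_j\big[|V-D|\one_{\{|D|>R\}}\big].
\end{align*}
The upper limit of the right-hand side is at most $\varepsilon_k+\varepsilon_l+\delta(R)$, where $\delta(R)\to0$ as $R\to\infty$. Indeed, $\E_j|D|$ remains bounded, and $g_k-g_l$ is integrable with a law that does not depend on $j$. The integrand on the left is bounded. It is continuous in the fibre variables on the open set where the four coordinates involved are finite, and this set has probability one in the limit. Thus we may pass to the limit in $j$. Letting $R\to\infty$ gives $|\mu(h(\rho_k-\rho_l))|\le\varepsilon_k+\varepsilon_l$, and the supremum over $h$ gives (\ref{defect}).

Hence $\rho_k$ converges in $L^1(\mu)$ to some $\rho$, with $\mu(|\rho_k-\rho|)\le\varepsilon_k$. So (\ref{poisson}) holds with $C=C_0+\rho$, $r_k=\Delta_k+\rho-\rho_k$, and $L=2$.

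\emph{Step 3: restriction to $\{Y^*<\infty\}$.} Let $\bar C=|C|+\sum_k|r_k|\in L^1(\mu)$ and $Y^{(m)}=\max_{k\le m}Y_k$. Since $g_k\ge0$,
\[
f_m:=KY^{(m)}-Y^{(m)}+\bar C\ge0,
\]
and $\mu(f_m\one_H)=\mu(\bar C\one_H)$ for every invariant set $H$. By Fatou's lemma, $\liminf_mf_m<\infty$ a.e. Thus $KY^*<\infty$ a.e.\ on $\{Y^*<\infty\}$, and so this set is invariant. It has positive measure by Step~1, and we replace $\mu$ with its conditional law on this set. The new $Z$-marginal is invariant and absolutely continuous with respect to $\lambda$, so it equals $\lambda$ by ergodicity. Relation (\ref{poisson}) remains valid with a larger $L$.

Now $f=KY^*-Y^*+\bar C=\lim_mf_m$ satisfies $\mu(f\one_H)\le\mu(\bar C\one_H)$ for invariant $H$. Therefore $K^nY^*=Y^*+\sum_{t<n}K^t(f-\bar C)$ is finite a.e., and by the ergodic theorem $K^nY^*/n$ has a nonpositive limit. As $Y^*\ge0$, the limit is zero.
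\end{proof}

The next lemma is the main step. It turns relations on the extension into relations on $Z$ itself.

\begin{lemma}\label{key}
Suppose that an extension and functions $Y_k\ge0$ and $C$ in $L^1(\mu)$ satisfy (\ref{poisson}) and (\ref{sublin}). Then there are finite Borel functions $s_k\ge0$ and $g\ge0$ on $Z$ such that $\lambda(g)\le\ow$ and, almost everywhere,
\[
\liminf_ks_k=0\qquad\text{and}\qquad g_k+Ps_k-s_k\to g.
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If (\ref{acoi}) holds with $u\ge0$, then iterating it gives
\begin{equation}\label{iter}
v_N^\phi(z,x)\le\sum_{t<N}P^tg(z)+u(z,x).
\end{equation}
Hence $w^\phi\le\lambda(g)$ on a full set on which the ergodic averages of $g$ converge to $\lambda(g)$.

(a) We use the recursion from Hopf's maximal lemma. Let $\gamma=\ow+\varepsilon$. The integrable functions $s_{k,0}=0$, $s_{k,n+1}=(g_k-\gamma+Ps_{k,n})^+$ increase in $n$ to a function $s_k$ with
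\begin{equation}\label{hopf}
g_k+Ps_k\le\gamma+s_k.
\end{equation}
Since $g_k\ge0$, we have $s_{k,n+1}\le g_k-\gamma+Ps_{k,n}+\gamma\one_{\{s_{k,n+1}=0\}}$. Integration gives $\lambda\{s_{k,n+1}=0\}\ge\varepsilon/\gamma$, and thus $\lambda\{s_k=0\}\ge\varepsilon/\gamma$. Consequently $s=\liminf_ks_k$ also vanishes on a set of positive measure. By (\ref{hopf}) and Fatou's lemma, the sets $\{s_k<\infty\}$ and $\{s<\infty\}$ are absorbing. So they have measure one, and Lemma~\ref{limit} applies with $g=\gamma$. Taking $\varepsilon=1/n$, $n\ge1$, and using (\ref{lower}) and (\ref{iter}), we obtain (a).

(b) Lemmas~\ref{ext}, \ref{key}, and \ref{limit} give (\ref{acoi}) with $\lambda(g)\le\ow$. By (\ref{lower}) and (\ref{iter}), every $\phi$ satisfying (\ref{acoi}) has $w^\phi=\lambda(g)=\ow$ and $(1-\alpha)v_\alpha^\phi\to\ow$. The costs are nonnegative, so the Hardy--Littlewood Tauberian theorem \cite[Section A.4]{Sen} yields $v_N^\phi/N\to\ow$.

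(c) By the Jankov--von Neumann theorem, there is an initial distribution $\nu_j$ with $Z$-marginal $\lambda$ that is concentrated on $\{u_j\le1\}$. Let $\mu_j$ be the $\alpha_j$-occupation measure of a discount-optimal policy started from $\nu_j$. Then $\mu_j(c)\le\ow+1-\alpha_j$.

Under the second condition in (c), take $r=3(\ow+1)$, so that $\mu_j\{c\le r\}\ge2/3$. Choose $M$ such that $\sup\{U(z,x):\min_ac(z,x,a)\le r\}\le M$ with $\lambda$-probability at least $2/3$. Then $\mu_j\{U\le M\}\ge1/3$.

Under (${\bf Wu}$) we follow the minimum pair argument of Hern\'andez-Lerma~\cite{HL}. Compactness of Young measures, with $h=c$, gives a limit $\mu$ with $\mu(c)\le\ow$. Let $f(z,x)$ be bounded, Borel, and continuous in $x$. The identity $\mu_j(f)=(1-\alpha_j)\nu_j(f)+\alpha_j\mu_j(Qf)$ implies $\mu_j(Qf-f)\to0$. For $\delta>0$, the functions $\delta c\pm(Qf-f)$ are lower semi-continuous in $(x,a)$, and (\ref{young}) gives $|\mu(Qf-f)|\le\delta\ow$. Hence $\mu(Qf)=\mu(f)$. Start from the $(z,x)$-marginal of $\mu$, and choose actions by the conditional law of $a$ given $(z,x)$. The resulting process is stationary, so $\mu$ is a $\beta$-occupation measure for every $\beta$. Since $U$ is finite, $\mu\{U\le M\}>0$ for large $M$.
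\end{proof}

\section{Approximation of Average-Cost Optimal Actions by Discount-Optimal Actions}\label{s6}

The corrections $s_k$ depend on $z$ only and do not change the discount-optimal actions. This allows us to extend \cite[Theorem 6.1]{FKZ}.

\begin{theorem}\label{approx}
Under Assumptions (${\bf W^*}$), (${\bf B}$), and (${\bf R}$), the set $Z_0$ and the optimal policy $\phi$ in Theorem~\ref{main}(b) can be chosen with the following property. For each $(z,x)\in Z_0\times X$ there are $k_j\to\infty$, $x_j\to x$, and $\alpha_{k_j}$-discount-optimal actions $a_j$ at $(z,x_j)$ such that $a_j\to\phi(z,x)$.
\end{theorem}

\begin{proof}
For $O$ in a countable base of $X\times A$, let $Z_{k,O}$ be the set of those $z$ for which $O$ contains a pair $(y,a)$ with $a$ attaining the minimum in (\ref{dcoe}) at $(z,y)$. These sets are analytic, so they become Borel after restriction to a full set. An action $a$ is a limit of the stated kind at $(z,x)$ if and only if $z\in\limsup_kZ_{k,O}$ for every basic $O\ni(x,a)$. This condition defines a Borel set with closed $a$-sections. Its intersection with $\{c+Qu\le g+u\}$ has compact sections, and they are nonempty by the proof of Lemma~\ref{limit}. The Arsenin--Kunugui theorem gives $\phi$.
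\end{proof}

\section{Illustrative Examples}\label{s7}

In the first two examples we verify (${\bf Wu}$) and (${\bf B}$), so Theorems~\ref{main} and~\ref{approx} apply in full. The last two concern the sharpness of the assumptions for inequality (\ref{acoi}).

\begin{example}[A multiclass queue with stationary ergodic input]\label{ex1}
Let $\xi_t\in\R^d_+$ be a stationary ergodic sequence of arrivals, and let $z_t=(\ldots,\xi_{t-1},\xi_t)$. Write $|\cdot|$ for the sum of coordinates. The backlog in $\R^d_+$ evolves by
\[
x_{t+1}=(x_t+\xi_t-a_t)^+,\qquad a_t\in A=\{a\in\R^d_+:|a|\le1\}.
\]
Let $c=h_1(x)+h_2(a)$, with nonnegative lower semi-continuous terms. Suppose that $h_2$ is bounded and that $h_1$ is nondecreasing, inf-compact, and $O(1+|x|^r)$, where $r>0$. Assume that $\E|\xi_0|<1$ and $\E W_0^r<\infty$, where
\[
W_t=\sup_{n\ge0}\sum_{i=1}^n(|\xi_{t-i}|-1)
\]
is the stationary workload of Loynes~\cite{Loy}. For $h_1=|x|^r$ this moment condition is necessary for (${\bf G}$), since no policy has less total backlog than a work-conserving one.

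Assumption (${\bf Wu}$) is clear. Fix an integer $N\ge|x_0|$. Under a work-conserving policy, $|x_t|\le W_t+N$, so $c_t\le f(z_t)$ for some $f\in L^1(\lambda)$. This gives (${\bf G}$). Take any sequence $\alpha_k\uparrow1$, and let $\tau$ be the first time with $x_t=0$. By monotonicity, $m_\alpha(z)=v_\alpha(z,0)$. Since $g_k\ge0$, the process $\alpha_k^tm_{\alpha_k}(z_t)$ is a nonnegative supermartingale. Using the work-conserving policy until $\tau$ and an optimal policy afterwards, we get
\[
u_k(z,x_0)\le\E_z\sum_{t<\tau}f(z_t).
\]

For large $n$, the set $H=\{W_{-n}+N+\sum_{i=1}^n(|\xi_{-i}|-1)<0\}\subset Z$ has positive measure. If $t\ge n$ and $z_t\in H$, then $\tau\le t$. Hence $U(z,x_0)\le\sum_{t<n}P^tf(z)+P^nV(z)$, where $V$ is the expected sum of $f$ before the first visit to $H$.

It remains to show that $P^nV<\infty$ a.e., which is a form of Kac's lemma. The function $V$ is the increasing limit of $V_0=0$, $V_{m+1}=\one_{Z\setminus H}(f+PV_m)$. Integrating this recursion gives $\lambda(\one_HPV_m)\le\lambda(f)$. Thus $\psi=\one_HPV$ is integrable, and $PV\le V+\psi$. Within a full set on which $\psi$ is finite, the set $\{V<\infty\}$ is absorbing and contains $H$. So it has measure one, and $P^nV\le V+\sum_{t<n}P^t\psi<\infty$ a.e. This proves (${\bf B}$). The argument gives a finite bound without any control of its integral, and Theorem~\ref{main} needs no more.
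\end{example}

\begin{example}[A linear system with nonconvex costs]\label{ex2}
Consider $x_{t+1}=Fx_t+Ga_t+\xi(z_{t+1})$ in $\R^d$, with $a_t\in\R^m$. Suppose that $(F,G)$ is controllable and $\lambda(|\xi|^r)<\infty$ for some $r>0$. Let $c\ge0$ be lower semi-continuous in $(x,a)$, with
\[
L^{-1}(|x|^r+|a|^r)-\ell(z)\le c(z,x,a)\le L(|x|^r+|a|^r)+\ell(z)
\]
for a constant $L$ and a finite integrable function $\ell\ge0$. Then (${\bf Wu}$) holds. Choose $J$ with $(F+GJ)^d=0$, and let $\hat x_t$ be the trajectory from $x$ under the feedback $a=Jx$. This feedback shows that (${\bf G}$) holds.

Let $(y_t,b_t)$ be a discount-optimal trajectory from $(z,y)$, and let $\gamma_j$ be its expected discounted cost over the times $jd\le t<(j+1)d$. Starting from $(z,x)$, use $a_t=Jx_t$ before time $jd$ and $a_t=b_t+J(x_t-y_t)$ afterwards. Then $x_t=y_t$ for $t\ge(j+1)d$. The bounds on $c$ give a constant $L_1>1$, independent of $\alpha,j,z,x,y$, such that
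\[
v_\alpha(z,x)\le L_1\psi_j(z,x)+L_1\gamma_j+\sum_{i>j}\gamma_i,\qquad
\psi_j(z,x)=\E_z\sum_{t<(j+1)d}\big(|\hat x_t|^r+\ell(z_t)\big).
\]
Average these inequalities with the weights $\theta_j=L_1^{-1}(1-L_1^{-1})^j$, $j\ge0$. Each $\gamma_i$ receives the coefficient $L_1\theta_i+\sum_{j<i}\theta_j=1$. Therefore
\[
v_\alpha(z,x)-v_\alpha(z,y)\le L_1\sum_j\theta_j\psi_j(z,x).
\]
We have $\psi_j(z,x)\le L_2(|x|^r+\psi_j(z,0))$ for a constant $L_2$, and $\lambda(\psi_j(\cdot,0))=O(j+1)$. Thus the series is finite for almost all $z$ and all $x$, and (${\bf B}$) holds.
\end{example}

\begin{example}[A finite lower limit is not enough]\label{ex3}
Let $z=(\xi_t)_{t\in\mathbb Z}$ be a sequence of independent fair signs, and let the environment move by the left shift $\sigma$. First take $X$ and $A$ to be single points and $c=1+\xi_0$. Then (${\bf B}$) is trivial and $\ow=1$. The sums $\sum_{t<N}\xi_t$ are unbounded above, so (\ref{iter}) fails for $g\equiv1$. Thus the gain in (\ref{acoi}) cannot in general be constant.

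Now let $X=\{-1,1\}$, with one action, $x_{t+1}=-x_t$, and $c(z,x)=1+x\xi_0$. Then (${\bf Wu}$) holds and
\[
v_\alpha(z,x)=(1-\alpha)^{-1}+xS_\alpha,\qquad S_\alpha=\sum_{t\ge0}(-\alpha)^t\xi_t,\qquad\ow=1.
\]
By the central limit theorem and the zero--one law, $S_\alpha$ a.s.\ takes both signs for $\alpha$ arbitrarily close to $1$. Hence $\liminf_{\alpha\uparrow1}[v_\alpha(z,x)-m_\alpha(z)]=0$ for almost all $z$ and both $x$.

Suppose that (\ref{acoi}) holds with $\lambda(g)=1$. The map $\Phi(z,x)=(\sigma z,-x)$ preserves the product of $\lambda$ and the uniform law on $X$, and $u-u\circ\Phi\ge c-g$. The functions $\min\{u,R\}-\min\{u,R\}\circ\Phi$ have mean zero and are bounded below by $-|c-g|$. By Fatou's lemma, the mean of $u-u\circ\Phi$ is at most $0$, which is the mean of $c-g$. So $u-u\circ\Phi=c-g$ a.e. For $h(z)=u(z,1)-u(z,-1)$ this gives $h+h\circ\sigma=2\xi_0$. Then the sums
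\[
2\sum_{t<N}(-1)^t\xi_t=h-(-1)^Nh\circ\sigma^N
\]
are bounded in probability, contrary to the central limit theorem.
\end{example}

\begin{example}[Assumption (${\bf R}$) cannot be dropped]\label{ex4}
Keep the environment of Example~\ref{ex3}, and let $X=\{-1,1\}\times\{0,1,\ldots\}$ be discrete. There are two actions at $(i,n)$. The action \emph{continue} costs $1+i\xi_0$ and leads to $(-i,n+1)$. The action \emph{switch} costs $4(n+1)$ and leads to $(i,n+1)$. Assumption (${\bf W^*}$) holds.

Continuing forever costs at most $2/(1-\alpha)$. Thus a discount-optimal policy can switch at time $t$ only if $4(t+1)\le2/(1-\alpha)$, and then $\alpha^t\ge1/2$. Its last switch, at time $t$, has discounted cost at least $2(t+1)$. This is at least the cost of the first $t+1$ steps of the trajectory that never switches and has the same signs after time $t$. Therefore $m_\alpha=(1-\alpha)^{-1}-|S_\alpha|$ and $\ow=1$. Switching at once when necessary gives $v_\alpha(z,i,n)-m_\alpha(z)\le4(n+1)$. So (${\bf B}$) holds.

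Suppose that (\ref{acoi}) holds with $\lambda(g)=1$. A switch at time $t$ makes $v_{t+1}^\phi\ge4(t+1)$, so by (\ref{iter}) the policy $\phi$ switches only finitely often. By (\ref{iter}) again, for almost every $z$ the quantity
\[
\hat u(z,i)=\sup_{N\ge0}\sum_{t<N}\big[1+i(-1)^t\xi_t-g(\sigma^tz)\big]
\]
is finite for at least one $i$. The set $\{\hat u<\infty\}$ is invariant under $\Phi$, and $\Phi$ is ergodic because $\sigma$ is mixing. Hence $\hat u$ is finite a.e. Then $(g,\hat u)$ solves (\ref{acoi}) for the two-state model of Example~\ref{ex3}, which is impossible. Here the policy that never switches is still optimal; it is the inequality that fails.
\end{example}

\appendix
\section{Proof of Lemma~\ref{key}}\label{app}

Probabilities and expectations refer to the stationary chain $(\omega_t)$. Put $\G_n=\sigma(z_0,\ldots,z_n)$. By the definition of an extension,
\begin{equation}\label{ci}
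\omega_0\text{ and }\G_n\text{ are conditionally independent given }z_0.
\end{equation}

\emph{Step 1: differences.} Choose finite convex combinations $\bar g_k=\sum_{l\ge k}\theta_{kl}g_l$ that converge a.e.\ to some $\bar g$. By Fatou's lemma, $\lambda(\bar g)\le\ow$. Set
\[
d_k=Y_k-\sum_{l\ge k}\theta_{kl}Y_l,\qquad e_k=g_k-\bar g_k,\qquad\delta_k=2L2^{-k}.
\]
The function $d_k$ is integrable, and $|d_k|\le Y^*$. By (\ref{poisson}),
\begin{equation}\label{diff}
Kd_k-d_k=e_k+\eta_k,\qquad\mu(|\eta_k|)\le\delta_k.
\end{equation}
Integration gives $|\lambda(e_k)|\le\delta_k$. In Steps 2 and 3 we omit the index $k$.

\emph{Step 2: conditional quantiles.} For a distribution function $F$ with a finite mean and $\theta\in(0,1)$, let $\Lambda_\theta(F)=\int_0^\theta F^{-1}(t)\,dt$. We need two elementary facts.

First, if $D$ has distribution $F$, then $\Lambda_\theta(F)$ is the minimum of $\E[\chi D]$ over random weights $0\le\chi\le1$ with $\E\chi=\theta$. The minimum is attained by a weight that equals $1$ on $\{D<F^{-1}(\theta)\}$, equals $0$ on $\{D>F^{-1}(\theta)\}$, and is constant elsewhere. This weight is a Borel function of $D$ and $F$, so the fact also applies to conditional distributions.

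Second, $\int_0^1\Lambda_\theta(F)\,d\theta$ is half the expected minimum of two independent copies of $D$. Thus
\begin{equation}\label{gini}
2\int_0^1\Lambda_\theta(F)\,d\theta=\int y\,dF(y)-\int F(y)(1-F(y))\,dy.
\end{equation}

Let $F_z$ be the conditional distribution function of $d(\omega_0)$ given $z_0=z$, and let $G_n$ be that of $d(\omega_n)$ given $\G_n$. By stationarity, $\E[G_n(y)|z_n]=F_{z_n}(y)$.

Let $\chi(\omega_0)$ be the minimizing weight for $F_{z_0}$. By (\ref{ci}), $\E[\chi(\omega_0)|\G_n]=\theta$. Therefore $\Lambda_\theta(G_n)\le\E[\chi(\omega_0)d(\omega_n)|\G_n]$. Condition on $z_0$ and iterate (\ref{diff}) to get
\begin{equation}\label{up}
\E[\Lambda_\theta(G_n)|z_0]\le\Lambda_\theta(F_{z_0})+\theta\sum_{t<n}P^te(z_0)+\sum_{t<n}\E\big[|\eta(\omega_t)|\,\big|\,z_0\big].
\end{equation}
On the other hand, the minimizing weight for $G_n$ has conditional mean $\theta$ given $z_n$. Hence $\E[\Lambda_\theta(G_n)|z_n]\ge\Lambda_\theta(F_{z_n})$. Together with (\ref{up}), this gives
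\begin{equation}\label{two}
0\le\E\Lambda_\theta(G_n)-\E\Lambda_\theta(F_{z_n})\le2n\delta.
\end{equation}

We draw two conclusions. By the left inequality in (\ref{two}), the nonnegative difference between the two sides of (\ref{up}) has mean at most $2n\delta$. For $n=1$ it follows that
\[
\E\big|\E[\Lambda_\theta(G_1)|z_0]-\Lambda_\theta(F_{z_0})-\theta e(z_0)\big|\le3\delta.
\]
Define the \emph{trimmed mean} $\tm(F)=3[\Lambda_{2/3}(F)-\Lambda_{1/3}(F)]$, and put $b(z)=\tm(F_z)$. Then
\begin{equation}\label{one}
\E\big|\E[\tm(G_1)|z_0]-b(z_0)-e(z_0)\big|\le18\delta.
\end{equation}
Next, integrate (\ref{two}) over $\theta$ and use (\ref{gini}). The means cancel. Since $\E[G_n(y)|z_n]=F_{z_n}(y)$, we obtain
\begin{equation}\label{cramer}
\E\,\Theta_n\le4n\delta,\qquad\text{where }\ \Theta_n=\int\big(G_n(y)-F_{z_n}(y)\big)^2dy.
\end{equation}

\emph{Step 3: removing the dependence on the path.} Let $B_n$ be the smallest number such that $\Prob\{Y^*(\omega_n)\le B_n|\G_n\}\ge5/6$. It is finite and $\G_n$-measurable, and it does not depend on $k$. Since $|d|\le Y^*$, we have $G_n(y)\ge5/6$ for $y\ge B_n$ and $G_n(y)\le1/6$ for $y<-B_n$. In particular,
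\begin{equation}\label{tmb}
|\tm(G_n)|\le B_n.
\end{equation}

The number $\tm(F)$ is the mean of the distribution function $\kappa\circ F$, where $\kappa(t)=\min\{1,(3t-1)^+\}$. Hence
\[
|b(z_n)-\tm(G_n)|\le\int|\kappa(F_{z_n}(y))-\kappa(G_n(y))|\,dy.
\]
On $[-B_n,B_n]$ we use the Lipschitz constant $3$ of $\kappa$ and the Cauchy--Schwarz inequality. Outside this interval the integrand is at most $1$, and it vanishes unless $|F_{z_n}(y)-G_n(y)|\ge1/6$. Thus
\begin{equation}\label{close}
|b(z_n)-\tm(G_n)|\le3\sqrt{2B_n\Theta_n}+36\,\Theta_n.
\end{equation}

\emph{Step 4: growth of $B_n$.} We claim that, almost surely,
\begin{equation}\label{growth}
\E[B_n|z_0]<\infty\quad(n\ge0),\qquad\E[B_n|z_0]/n\to0.
\end{equation}
Fix a rational $\gamma>0$. By (\ref{sublin}), the events
\[
H_N=\{K^nY^*(\omega_0)\le N+\gamma n\text{ for all }n\ge0\}
\]
increase to an event of probability one. So do the events $H_N'=\{\Prob(H_N|z_0)\ge11/12\}$. On $H_N'$ we have $\Prob(H_N|\G_n)\ge11/12$ by (\ref{ci}). We also have $\Prob\{Y^*(\omega_n)\ge B_n|\G_n\}\ge1/6$. Therefore, on $H_N'$,
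\[
B_n\le12\,\E[\one_{H_N}Y^*(\omega_n)|\G_n],\qquad\text{and so}\qquad\E[B_n|z_0]\le12(N+\gamma n).
\]
This proves (\ref{growth}).

\emph{Step 5: the corrections.} Restore the index $k$. Since $\sum_k\delta_k<\infty$, the sum $\sum_k\Theta_{n,k}$ is integrable for each $n$ by (\ref{cramer}). Thus (\ref{tmb}) and (\ref{close}) give, almost surely,
\begin{equation}\label{bound}
b_k(z_n)-\tm(G_{n,k})\to0\quad(k\to\infty),\qquad\limsup_k|b_k(z_n)|\le B_n.
\end{equation}
For $n=1$, both $|b_k(z_1)|$ and $|\tm(G_{1,k})|$ are bounded by a constant multiple of $B_1+\sum_l\Theta_{1,l}$. This variable has a finite conditional mean given $z_0$. Hence $\hat b=\sup_k|b_k|$ satisfies $\hat b<\infty$ and $P\hat b<\infty$ a.e. By conditional dominated convergence, $Pb_k(z_0)-\E[\tm(G_{1,k})|z_0]\to0$. The bounds in (\ref{one}) are summable in $k$, so $Pb_k-b_k-e_k\to0$ a.e. That is,
\[
g_k-Pb_k+b_k\to\bar g\qquad\text{a.e.}
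\]

Put $b^{(k)}=\sup_{l\ge k}b_l$, $b^*=\lim_kb^{(k)}$, and $s_k=b^{(k)}-b_k$. Then $s_k\ge0$ and $\liminf_ks_k=0$. By dominated convergence,
\[
g_k+Ps_k-s_k\to g:=\bar g+Pb^*-b^*\qquad\text{a.e.}
\]
The left-hand side is at least $-s_k$, so $g\ge0$. By (\ref{bound}) and (\ref{growth}), $P^n|b^*|$ is finite and $o(n)$ a.e. Divide the identity
\[
\sum_{t<n}P^tg=\sum_{t<n}P^t\bar g+P^nb^*-b^*
\]
by $n$ and apply the ergodic theorem. We obtain $\lambda(g)=\lambda(\bar g)\le\ow$. Setting $s_k$ and $g$ equal to zero on the exceptional null set completes the proof. \qed

\end{document}
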